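\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\copt}{C_{\mathrm{opt}}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}

\title{Simpler Approximation Schemes for the Restricted Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Restricted Shortest Path (RSP) problem asks for a cheapest path that respects a resource bound, in a graph with $n$ vertices, $m$ edges and non-negative weights. Holzm\"uller (2017) showed that, with unit-cost arithmetic, a $(1+\eps)$-approximation can be computed in time $\OO(nm(1/\eps+\log\log\log n))$. He obtained $\OO(nm/\eps)$ for planar graphs, acyclic graphs, graphs with $m\in\Omega(n\log n)$ and undirected graphs with positive integer resource values. We derive these bounds from one rounding lemma and one search loop. The planar case no longer needs a linear-time shortest path algorithm. One further elementary lemma extends the undirected case to non-negative real resource values.
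\end{abstract}

\section{Introduction}

In the Restricted Shortest Path (RSP) problem, every edge has a cost and consumes some amount of a resource, such as time in a communication network. Minimizing the cost of a path within a resource budget is NP-hard \cite{garey}, but the optimum can be approximated arbitrarily well. This paper gives a short proof of the running times obtained by Holzm\"uller \cite{holz}.

\begin{definition}
An instance consists of a weakly connected directed graph $G=(V,E)$ with $E\subseteq V\times V$, costs and resource values $c,r\colon E\to\mathbb{R}_{\ge0}$, distinct vertices $s,t$ and a bound $R\ge0$. We write $n=|V|$ and $m=|E|$, so that $n-1\le m\le n^2$. Edge weights extend to paths and walks by summation, and paths do not repeat vertices. A \emph{solution} is an $s$--$t$ path $p$ with $r(p)\le R$. The least cost of a solution is $\copt$, and a \emph{$(1+\eps)$-approximation} is a solution of cost at most $(1+\eps)\copt$. In an undirected instance, each edge can be used in both directions with the same weights.
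\end{definition}

We assume that $0<\eps\le1$ and that a solution exists, which one shortest path computation decides. As in \cite{holz,xue}, arithmetic operations, including rounding, take constant time. Logarithms are binary, and all our algorithms are deterministic.

\subsection{Related Work}

Hassin \cite{hassin} approximated RSP by rounding the costs and applying dynamic programming. Once $\copt$ is known up to a constant factor, this takes time $\OO(nm/\eps)$, so the difficulty is to find such an estimate. Lorenz and Raz \cite{lorenz} find it in time $\OO(nm\log\log n)$. For acyclic graphs, Ergun, Sinha and Zhang \cite{ergun} need only $\OO(nm)$, because they use coarse, cheap tests while the known bounds are far apart. Xue et al.\ \cite{xue} reach $\OO(nm\log\log\log n)$ on all graphs with two searches, one rounding down and one rounding up.

Holzm\"uller \cite{holz} replaced the first of these searches by a linear search, and expressed its running time through the time $f$ needed for one row of the dynamic program. His results for special graphs come from algorithms that achieve $f=m$. For planar graphs, he uses the linear-time algorithm of Henzinger et al.\ \cite{henzinger}, after verifying its hypotheses for planar graphs with one added vertex. Faster algorithms are known when both the cost and the resource bound are approximated \cite{abk,ash}. Here the resource bound must hold exactly.

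\subsection{Contribution}

We round all costs down and then charge a \emph{toll} of one unit on a chosen set $X$ of edges. The two usual roundings are the cases $X=\emptyset$ and $X=E$. Tolls make the dynamic programming table longer, but they split each row into independent small problems. A single search loop, with a single invariant, works for every choice of $X$, and each running time in Table~\ref{tab} follows by choosing $X$. For planar graphs we put the tolls on a separator. Dijkstra's algorithm with a binary heap is then fast enough, and neither \cite{henzinger} nor the verification of its hypotheses is needed.

\begin{table}[hbt]
\centering
\caption{Running times. The row time $f\le m+n\log n$ is specified in Definition~\ref{def:f}.}\label{tab}
\medskip
\small
\begin{tabular}{|c|c|c|}
\hline
Graphs & Holzm\"uller \cite{holz} & This paper\\
\hline
all & \begin{tabular}{c}$\OO(nm/\eps+nf)$\\ $\OO(nm(1/\eps+\log\log\log n))$\end{tabular}
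& \begin{tabular}{c}$\OO(nm(1/\eps+\log\log(4f/m)))$,\\ which implies both\end{tabular}\\
\hline
acyclic, or $m\in\Omega(n\log n)$ & $\OO(nm/\eps)$ & the same\\
\hline
planar & $\OO(nm/\eps)$ & the same\\
\hline
undirected & $\OO(nm/\eps)$ for $r(e)\in\N^+$, word RAM & $\OO(nm/\eps)$ for real $r(e)\ge0$\\
\hline
$r(e)\in\N_0$, word RAM & $\OO(nm/\eps+n^2\log\log R)$ & the same\\
\hline
\end{tabular}
\end{table}

Several ingredients are inherited. The dynamic program is that of \cite{hassin,xue,holz} and the initial estimate is that of \cite{lorenz}; we include both proofs. The loop is a form of the search of Ergun et al., the idea of switching between roundings is due to Xue et al., and a footnote in \cite{holz} already suggests that a binary search might serve for special graphs. Edge-dependent rounding appears in a different form in \cite{abk}, and Frederickson \cite{fred} used separators to keep heaps small. Our additions are the toll sets, the common analysis, and the resulting arguments for planar and undirected graphs.

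\section{Optimal Solutions for Integer Costs}

Let $w\colon E\to\N_0$ be an integer cost function. Let $r_{v,i}$ be the least resource consumption of an $s$--$v$ walk of $w$-cost at most $i$. We call $(r_{v,i})_{v\in V}$ \emph{row $i$}. Let $Z$ be the graph on $V$ formed by the edges with $w(e)=0$, and let $d_Z$ denote distance in $Z$ with respect to $r$. Cutting a walk after its last edge of positive cost, if it has one, gives
\[
r_{v,i}=\min_{u\in V}\bigl(a_u+d_Z(u,v)\bigr),\qquad\text{where }a_s=0\text{ and }
a_u=\min_{\substack{e=(u',u)\in E\\ 1\le w(e)\le i}}\bigl(r_{u',i-w(e)}+r(e)\bigr)\text{ for }u\ne s.
\]
An empty minimum is $\infty$. The labels $a_u$ are obtained from earlier rows in time $\OO(m)$. One shortest path computation in $Z$, started from these labels, completes the row. Entries above $R$ never matter and may be replaced by $\infty$.

\begin{definition}\label{def:f}
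Let $f\ge m$ be a known bound such that a row for $G$ can be computed in time $\OO(f)$, whatever $w$ is. Dijkstra's algorithm with a Fibonacci heap takes time $\OO(m+n\log n)$ \cite{ft}, so we may assume $f\le m+n\log n$.
\end{definition}

\begin{lemma}\label{lem:dp}
From rows $0,\dots,b$ we either obtain a solution of minimum $w$-cost, this cost being at most $b$, or learn that every solution has $w$-cost above $b$. If every weakly connected component of $Z$ has at most $K$ vertices, a row can be computed in time $\OO(m\log(2K))$.
\end{lemma}
\begin{proof}
Deleting cycles from a walk increases neither weight. Hence the minimum $w$-cost of a solution is the first $i$ with $r_{t,i}\le R$, and predecessor pointers yield such a solution. For the time bound, run Dijkstra's algorithm with a binary heap separately in each component of $Z$.
\end{proof}

\section{Approximation Schemes}

\subsection{Scaling}

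Given a budget $B>0$, a permitted error $D>0$ and a toll set $X\subseteq E$, put
\[
S=\frac{D}{2n},\qquad
w(e)=\left\lfloor\frac{c(e)}{S}\right\rfloor+\begin{cases}1,&e\in X,\\0,&e\notin X.\end{cases}
\]
No edge of $X$ belongs to $Z$. A number $x\in[0,n]$ is a \emph{toll bound} if some solution $p^*$ satisfies
\begin{equation}\label{eq:toll}
w(p^*)\le \copt/S+x.
\end{equation}
This holds whenever an optimal solution has at most $x$ edges in $X$. Thus $x=0$ works for $X=\emptyset$, and $x=n$ works for every $X$.

Given $X$ and a toll bound $x$, the procedure $\Test(B,D)$ applies Lemma~\ref{lem:dp} with $b=\lfloor B/S+x\rfloor$. It returns the solution found, and \emph{fails} if none is found.

\begin{lemma}\label{lem:test}
$\Test(B,D)$ computes at most $1+x+2nB/D$ rows. If it fails, then $\copt>B$. Otherwise it returns a solution of cost at most $\min\{B,\copt\}+D$.
\end{lemma}
\begin{proof}
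There are $b+1$ rows. On failure we have $w(p^*)>B/S+x$, so \eqref{eq:toll} gives $\copt>B$. A returned solution $p$ satisfies $w(p)\le\min\{b,w(p^*)\}$ and has fewer than $n$ edges. Therefore
\[
c(p)\le S\,(w(p)+n)\le\min\{B,\copt\}+S\,(x+n)\le\min\{B,\copt\}+D.\qedhere
\]
\end{proof}

\subsection{Previous Results}

The search starts from the estimate of Lorenz and Raz \cite{lorenz}.

\begin{lemma}\label{lem:start}
In time $\OO(f\log n)\subseteq\OO(nm)$, we can find a number $L\le\copt$ and a solution of cost at most $nL$.
\end{lemma}
\begin{proof}
Let $L$ be the least edge cost such that the edges of cost at most $L$ contain a solution. That solution costs at most $nL$, while every solution has an edge of cost at least $L$. Find $L$ by sorting the costs and using binary search. Each probe computes row $0$ for the function $w$ that is $0$ on the permitted edges and $1$ elsewhere.
\end{proof}

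If $L=0$, this solution is optimal. From now on, let $L>0$.

\subsection{Main Results}

Algorithm~\ref{alg} is the whole approximation scheme. Each round narrows the ratio between the bounds on $\copt$ from $2q^3$ to $2q^2$. The toll sets used in the loop affect only the running time, and we choose them afterwards.

\begin{algorithm}[hbt]
\begin{algorithmic}[1]
\State Take $L$ from Lemma~\ref{lem:start} and set $j\gets\lceil\log n\rceil$
\While{$j\ge3$}
  \State $q\gets2^j$
  \State \textbf{if} $\Test(qL,\,q^2L)$ fails \textbf{then} $L\gets qL$
  \State $j\gets\lceil2j/3\rceil$
\EndWhile
\State \Return $\Test(128L,\,\eps L)$, using $X=E$ and $x=n$
\end{algorithmic}
\caption{Computing a $(1+\eps)$-approximation}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:loop}
Algorithm~\ref{alg} returns a $(1+\eps)$-approximation. A round with toll bound $x$ computes $\OO(x+n/q)$ rows and reduces $j$ to at most $4j/5$. The work outside the loop takes time $\OO(nm/\eps)$.
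\end{lemma}
\begin{proof}
The invariant is $L\le\copt\le2\cdot8^jL$. It holds initially by Lemma~\ref{lem:start}. If the test in a round fails, then $qL<\copt\le2q^3L$. If it succeeds, then $\copt\le(q+q^2)L$. In both cases, the value of $L$ after the round satisfies $L\le\copt\le2q^2L$. Since $q^2=8^{2j/3}$, the invariant is preserved. Also $\lceil2j/3\rceil\le4j/5$ for integers $j\ge3$, and the row count follows from Lemma~\ref{lem:test} and $q\le2n$.

After the loop we have $L\le\copt\le128L$. So the last test succeeds, and its solution costs at most $\copt+\eps L\le(1+\eps)\copt$. It computes $\OO(n/\eps)$ rows, each in time $\OO(m)$ because $Z$ has no edges.
\end{proof}

\begin{theorem}\label{thm:main}
On a graph with row time $f$, a $(1+\eps)$-approximation can be computed in time
\[
\OO\!\left(nm\left(\frac1\eps+\log\log\frac{4f}{m}\right)\right).
\]
\end{theorem}
\begin{proof}
While $q\ge f/m$, take $X=\emptyset$. Such a round costs $\OO(nf/q)$. The values of $q$ are distinct powers of two, so these rounds cost $\OO(nm)$ together. In the remaining rounds, take $X=E$. Each of them costs $\OO(nm)$. They have $j<\log(f/m)$, and $j$ decreases geometrically, so there are $\OO(\log\log(4f/m))$ of them.
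\end{proof}

\begin{corollary}\label{cor:general}
On every graph, a $(1+\eps)$-approximation can be computed within both $\OO(nm/\eps+nf)\subseteq\OO(nm/\eps+n^2\log n)$ and $\OO(nm(1/\eps+\log\log\log n))$ time. If $G$ is acyclic or $m\in\Omega(n\log n)$, the time is $\OO(nm/\eps)$.
\end{corollary}
\begin{proof}
We have $\log\log(4f/m)\le f/m$ and $f/m\in\OO(\log n)$. In an acyclic graph, scanning $Z$ in topological order gives $f=m$.
\end{proof}

\begin{remark}\label{rem:int}
As in \cite{holz}, the bounds for integer resource values are obtained by inserting known values of $f$. On a word RAM, single-source shortest paths take time $\OO(m+n)$ in undirected graphs with positive integer lengths \cite{thorup99}, and time $\OO(m+n\log\log C)$ in directed graphs with integer lengths in $[0,C]$ \cite{thorup04}. To compute a row, discard the edges with $r(e)>R$ and join a new source to each $u$ with $a_u\le R$ by an edge of length $a_u+1$. Corollary~\ref{cor:general} then gives $\OO(nm/\eps)$ for undirected graphs with $r(e)\in\N^+$, and $\OO(nm/\eps+n^2\log\log R)$ for all graphs with $r(e)\in\N_0$.
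\end{remark}

Holzm\"uller deduces his bounds from a trade-off between time and accuracy \cite[Theorem~15]{holz}. We have not needed it, but the same guarantee follows directly from Lemma~\ref{lem:test}.

\begin{corollary}\label{cor:tradeoff}
For $1\le b\le n$, bounds $L\le\copt\le\rho L$ with $\rho\le8n/b$ can be computed in time $\OO(f\cdot(b+\log n))$.
\end{corollary}
\begin{proof}
Start from Lemma~\ref{lem:start} with $\rho=n$. While $\rho>8n/b$, call $\Test(2L,\rho L/4)$ with $X=\emptyset$, double $L$ if it fails, and halve $\rho$ in either case. The bounds remain valid because $2+\rho/4\le\rho/2$. A call computes at most $1+16n/\rho$ rows, and these numbers sum to $\OO(\log n+b)$.
\end{proof}

\paragraph*{Planar Graphs}
A path can pay only a few tolls at a small separator. We use the separator theorem in the following form, which is \cite[Theorem~2]{lt} with equal vertex weights. Given a planar graph on $n$ vertices and $K\ge1$, one can find in time $\OO(n\log n)$ a set of $\OO(n/\sqrt K)$ vertices whose removal leaves only components with at most $K$ vertices.

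\begin{corollary}\label{cor:planar}
On planar graphs, a $(1+\eps)$-approximation can be computed in time $\OO(nm/\eps)$.
\end{corollary}
\begin{proof}
In each round, take such a vertex set for $K=q^2$, and let $X$ consist of the edges incident to it. A path has at most two edges at any vertex, so there is a toll bound $x\in\OO(n/q)$. The round therefore computes $\OO(n/q)$ rows, each in time $\OO(m\log q)$ by Lemma~\ref{lem:dp}. The whole loop costs
\[
\sum_{3\le j\le\lceil\log n\rceil}\OO\bigl(n\log n+nm\,j/2^j\bigr)=\OO(nm).\qedhere
\]
\end{proof}

This completes the proof of all the bounds of \cite{holz}.

\paragraph*{Undirected Graphs}
The rest of this section is an extension. It removes the integrality assumption from the undirected case, together with the use of \cite{thorup99}. An undirected graph need not have small separators, but where it grows quickly, a solution can take shortcuts. The last step of the construction is the ball growing of Awerbuch \cite{awerbuch}.

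\begin{lemma}\label{lem:undirected}
Let $G$ be undirected, let $S>0$, and let $k\ge12$ be an integer. In time $\OO(m(\log n+k^6+n/k^3))$ we can find a toll set $X$ with toll bound $11n/k$ such that every component of $Z$ has fewer than $2k^3$ vertices.
\end{lemma}
\begin{proof}
We build a graph $F$ on $V$, initially without edges. Balls are taken in $F$, and their radii count edges. Scan the edges with $c(e)<S$ in non-decreasing order of $r(e)$. For each endpoint $u$ of the current edge in turn, check whether $u$ is unfrozen and its ball of radius $2k^2$ has at least $k^3$ vertices. If so, call $u$ a \emph{centre} and \emph{freeze} all vertices in its ball of radius $4k^2$. Then add the edge to $F$ if both endpoints are unfrozen. Otherwise \emph{reject} it and put it into $X$.

\emph{There are at most $n/k^3$ centres.} No edge is ever added at a frozen vertex, so a frozen ball never changes, and later centres lie outside it. Hence the balls of radius $2k^2$ around the centres are disjoint.

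\emph{A good solution has few rejected edges.} Among the solutions $p$ with $\sum_{e\in p}\lfloor c(e)/S\rfloor\le\copt/S$, let $p^*$ have the fewest edges. Charge each rejected edge to a centre that had frozen one of its endpoints by the time of rejection. Consider a centre created while an edge of resource value $\lambda$ was scanned, and let $A$ be its frozen ball. The edges charged to it have $r(e)\ge\lambda$. Any two vertices of $A$ are joined by at most $8k^2$ edges with $r(e)\le\lambda$ and $\lfloor c(e)/S\rfloor=0$.

Suppose that more than $8k^2+2$ edges of $p^*$ are charged to this centre. Then more than $8k^2$ of them lie between the first and the last vertex of $p^*$ in $A$. Replace that part by the short connection and delete cycles. This gives fewer edges and increases neither the resource consumption nor the rounded cost, a contradiction. So $p^*$ has at most $(8k^2+2)n/k^3\le9n/k$ rejected edges.

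\emph{In the final graph $F$, every ball of radius $k^2$ has fewer than $2k^3$ vertices.} If the ball is not a single vertex, take a breadth-first tree of it and remove the tree edge $\{u,v\}$ that was added last. The two remaining trees were present when that edge was scanned, and they lay within radius $2k^2$ of $u$ and of $v$, respectively. Since the edge was accepted, each tree has fewer than $k^3$ vertices.

\emph{Few further tolls split $F$.} Pick a vertex, and let $A_i$ be its ball of radius $i$ in what remains of $F$. Take the first $i$ with $|A_{i+1}|\le(1+1/k)|A_i|$. Since $(1+1/k)^{k^2}\ge2^k\ge2k^3$, we have $i<k^2$, and so $|A_i|<2k^3$. Put all edges incident to the layer $A_{i+1}\setminus A_i$ into $X$, remove $A_{i+1}$, and repeat until no vertex remains. Each component of $Z$ is now a layer vertex or lies in one of the chosen sets $A_i$. The layers contain at most $n/k$ vertices in total, so they add at most $2n/k$ tolls on $p^*$. This proves \eqref{eq:toll} with $x=11n/k$.

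Sorting takes time $\OO(m\log n)$. Each check is a breadth-first search stopped at $k^3$ vertices, which inspects $\OO(k^6)$ edges. Freezing takes time $\OO(m)$ per centre, and the final splitting takes time $\OO(m)$.
\end{proof}

\begin{corollary}\label{cor:undirected}
On undirected graphs with non-negative real costs and resource values, a $(1+\eps)$-approximation can be computed in time $\OO(nm/\eps)$.
\end{corollary}
\begin{proof}
In each round, apply Lemma~\ref{lem:undirected} with $k=4j$ and the value $S$ of that round's test. The test computes $\OO(n/j)$ rows in time $\OO(m\log j)$ each. Including the construction of $X$, the round costs $\OO(m\log^6n+nm(\log j)/j)$. There are $\OO(\log n)$ rounds, and consecutive values of $j$ differ by a factor of at least $5/4$. The sum is therefore $\OO(nm)$.
\end{proof}

\section{Conclusions}

One test and one loop give the approximation schemes of \cite{holz}. Placing tolls on suitable edges makes linear-time shortest path algorithms unnecessary for planar and undirected graphs, and it admits real resource values in the undirected case. We have not settled Holzm\"uller's question whether time $\OO(nm/\eps)$ suffices for all directed graphs.

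\end{document}
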